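# When can a prior on tight PCFGs replace the sink element?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Johnson (2013) gave three Bayesian treatments of non-tight probabilistic context-free grammars, and conjectured that a change of prior converts each into the others without altering the posterior over parse trees. We show that this is true for any one corpus size and can fail almost completely for two. For every $n$ and $\varepsilon>0$ there is a ten-rule grammar with a Dirichlet prior whose parse posterior is missed by every tight prior on that grammar, by more than $1-\varepsilon$ in total variation, on some corpus of $n$ or $n+1$ sentences. Among grammars without useless symbols, empty rules or unary cycles, we determine exactly those for which every prior with a density has a size-independent conversion. We also prove that on three standard families of grammars, including the dependency model with valence, no Dirichlet prior has an exact conversion valid for all sufficiently large corpora.

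## 1 Introduction

A probabilistic context-free grammar (PCFG) is *tight* if the probabilities of its finite trees sum to one. Maximum likelihood estimates always have this property (Chi and Geman, 1998). A Dirichlet prior, however, may put much of its mass on PCFGs that lack it, and a Bayesian model has to say what those PCFGs mean.

Cohen and Johnson (2013) considered three answers. The *only-tight* approach excludes such PCFGs from the prior. The *renormalization* approach divides tree probabilities by their sum. The *sink-element* approach gives the missing mass to an outcome that is never observed, and it is the one implemented by the Gibbs sampler of Johnson et al. (2007).

For one grammar, one string and a uniform prior, Cohen and Johnson found that the three approaches give parse probabilities differing by up to about $0.03$. They conjectured that such differences can always be removed by transforming the prior. This would make the standard sampler an implementation of some ordinary Bayesian model on tight PCFGs.

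Earlier work supplies one ingredient: Chi (1999) and Smith and Johnson (2007) convert a single weighted grammar into a tight PCFG. More recently, Bottou and Viegas (2026) constructed an adaptive, count-based grammar process that generates finite trees with probability one. We know of no previous lower bound for this problem in which the competing prior is arbitrary.

The conjecture was stated for a single string. We first observe that it holds in that form, and for any one corpus size, by a short argument from Chi's construction (§3). The converted prior depends on the size. Our main results show that this dependence cannot in general be removed. For grammars without useless symbols, empty rules or unary cycles, we prove the following.

1. Every prior with a density has a size-independent tight replacement if and only if the grammar is linear (in Cohen and Johnson's sense) or all parses of each string have the same rule counts. For any other grammar and any two sizes, some such prior forces a total variation error above $1/5$. This bound holds against every model that generates only finite trees (§4).

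2. Against tight priors on the same grammar, the error on two consecutive sizes can be arbitrarily close to $1$. Ten rules and a suitably chosen Dirichlet prior suffice (§5).

3. For *every* Dirichlet prior on three standard families of grammars, no tight prior gives exactly the same parse posteriors on all sufficiently large corpora. These are Cohen and Johnson's three-rule example, the dependency model with valence, and the Chomsky normal form grammars with all binary rules on at least two nonterminals (§6).

Agreement is required only *conditionally on the strings*. The replacement may give the strings themselves any positive probabilities, so a comparison of total masses proves nothing. Indeed, §6 ends with an ambiguous, nonlinear grammar on which every Dirichlet prior can be replaced.

## 2 Tightness and renormalization

Let $G=(T,N,S,R)$ be a context-free grammar with terminals $T$, nonterminals $N$, start symbol $S$ and rules $R$. Throughout, $G$ has no useless symbols, no empty right-hand sides and no derivation $A\Rightarrow^+A$. A tree with a yield of length $\ell$ therefore has $O(\ell)$ nodes.

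We write $A(r)$ for the left-hand side of a rule $r$, $R_A$ for the rules expanding $A$, and $n(r,B)$ for the number of occurrences of $B$ on the right of $r$. The vector $f(t)$ holds the rule counts of a tree $t$, and $|t|$ is their sum. For any $f\in\mathbb R^R$ we put $f_A=\sum_{r\in R_A}f_r$.

Nonnegative rule weights $\theta$ give $t$ the weight
$$\mu_\theta(t)=\theta^{f(t)}=\prod_r\theta_r^{f_r(t)}.$$
Let $Z_A(\theta)$ be the total weight of the finite complete trees with root $A$, and let $Z=Z_S$. The PCFGs form the set $\Delta=\{\theta\ge0:\theta_A=1\text{ for all }A\}$, and $\theta\in\Delta$ is tight if $Z(\theta)=1$.

Define $M_{AB}(\theta)=\sum_{r\in R_A}\theta_r\,n(r,B)$. We use Sevastyanov's extinction criterion (Harris, 1963, Theorem II.10.1) in the following form. *For positive $\theta\in\Delta$, the following are equivalent: $\theta$ is tight; $Z_A(\theta)=1$ for all $A$; the spectral radius $\rho(M(\theta))$ is at most $1$.*

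**Lemma 1** (Chi, 1999; Smith and Johnson, 2007)

*(a) If $\theta\ge0$ has all $Z_A(\theta)$ finite and $Z(\theta)>0$, there is a tight $\tilde\theta\in\Delta$, depending measurably on $\theta$, with $\mu_{\tilde\theta}=\mu_\theta/Z(\theta)$.*

*(b) For any positive weights, some positive tight PCFG gives the same conditional distribution over the parses of each string.*

**Proof:** For (a), put $\tilde\theta_r=\theta_r\prod_BZ_B^{n(r,B)}/Z_{A(r)}$, using the uniform distribution on $R_A$ when $Z_A=0$. The factors $Z_B$ telescope along a tree.

For (b), multiply each rule weight by $\epsilon$ once for each terminal it emits. This preserves the conditional distributions. For small $\epsilon$ it makes all $Z_A$ finite, and (a) applies. ■

## 3 Corpora of a single size

A *corpus* of size $n$ is a sequence $\mathbf w$ of $n$ strings of the language of $G$. A parse of $\mathbf w$ is a sequence $\mathbf t$ of trees with these yields, and $f(\mathbf t)$ is its total count vector. For a prior $\pi$ on $\Delta$, the sink-element posterior is
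$$\mathrm P_\pi(\mathbf t\mid\mathbf w)\propto q_\pi(f(\mathbf t)),\qquad q_\pi(f)=\int\theta^f\,d\pi(\theta).$$
The only-tight approach uses this formula with a *tight prior*, meaning one under which $\theta$ is almost surely tight. The renormalization approach inserts $Z(\theta)^{-n}$ into the integral.

A tight prior gives the same posterior under all three approaches. It is therefore enough to study conversions into tight priors.

**Proposition 1**

*(a) For every prior with $Z>0$ almost surely, one tight prior reproduces its renormalization posteriors on all corpora.*

*(b) For every prior $\pi$ with $\int Z\,d\pi>0$ and every $n$, one tight prior reproduces its sink-element posteriors on all corpora of size $n$.*

**Proof:** For (a), take the image of the prior under $\theta\mapsto\tilde\theta$. For (b), apply (a) to the prior proportional to $Z(\theta)^n\,d\pi(\theta)$. On corpora of size $n$ the factors $Z^n$ and $Z^{-n}$ cancel. ■

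The case $n=1$ is Cohen and Johnson's conjecture as stated. Part (a) shows that the only-tight and renormalization approaches have the same expressive power. The remaining question is whether the prior in (b) can serve more than one size.

**Definition 1** *A* proper model *is a probability distribution $\mathrm P$ on infinite sequences of finite trees of $G$. Its* error *for $\pi$ on a set of sizes is the supremum, over corpora $\mathbf w$ of those sizes, of the total variation distance between $\mathrm P(\cdot\mid\mathbf w)$ and $\mathrm P_\pi(\cdot\mid\mathbf w)$. Here $\mathbf w$ gives the yields of the first trees in the sequence, and the distance counts as $1$ if $\mathrm P(\mathbf w)=0$.*

Every tight prior defines a proper model, as does the process of Bottou and Viegas (2026). A proper model cannot be sure in advance that further data will make an event less probable. Kadane et al. (1996) discuss this principle under the name of reasoning to a foregone conclusion.

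**Lemma 2** *Let $\mathrm P$ be proper, let $\mathrm P(\mathbf w)>0$, and let $E$ be an event about the first tree. For each $j\ge1$, some corpus $\mathbf v$ of size $j$ has $\mathrm P(\mathbf{wv})>0$ and $\mathrm P(E\mid\mathbf{wv})\ge\mathrm P(E\mid\mathbf w)$.*

**Proof:** We have $\mathrm P(E\mid\mathbf w)=\sum_{\mathbf v}\mathrm P(\mathbf v\mid\mathbf w)\,\mathrm P(E\mid\mathbf{wv})$, and the weights sum to one. ■

## 4 The grammars that allow a replacement

**Definition 2** *Following Cohen and Johnson, $G$ is* linear *if it has no derivation $A\Rightarrow^+\ldots A\ldots A\ldots$. We call $G$* count-unambiguous *if any two parses of the same string have the same count vector.*

Either property makes replacement easy. To show that nothing else guarantees it, we need PCFGs that give every finite tree very little weight.

**Lemma 3** *If $G$ is not linear and $0<\eta<1$, there is a nonempty open set of positive $\theta\in\Delta$ such that $\mu_\theta(t)\le\eta^{|t|}$ for every tree $t$.*

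**Proof:** In a derivation $A\Rightarrow^+\ldots A\ldots A\ldots$, consider the lowest common ancestor of the two copies of $A$. It has a label $B$ and a rule $r^*$ with two nonterminal occurrences from which $B$ is reachable. Let $U$ be the set of nonterminals from which $B$ is reachable, including $B$. Then $S\in U$.

Choose a rule $\sigma(A)$ for each nonterminal $A$ as follows.

- Let $\sigma(B)=r^*$.
- For other $A\in U$, choose a rule with a child strictly closer to $B$ in the reachability graph.
- For $A\notin U$, choose the top rule of a complete $A$-tree of minimum height.

Call a nonterminal node of $t$ *deviant* if it does not use its chosen rule, and let $j$ be the number of deviant nodes. We claim that $|t|\le\kappa j$ for a constant $\kappa$ depending only on $G$.

The nodes labeled in $U$ form a subtree containing the root, and all leaves of this subtree are deviant. Each non-deviant $B$-node has at least two children in the subtree, so there are fewer than $j$ such nodes. From any $U$-node we reach a deviant node or a $B$-node in fewer than $|N|$ downward steps. Hence there are at most $2j|N|$ nodes labeled in $U$.

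Outside $U$, the chosen rules strictly decrease minimum height. Every remaining nonterminal node therefore lies at most $|N|$ steps below a $U$-node or a deviant node. Rule lengths are bounded, so the claim follows.

Now take the positive $\theta$ that give every unchosen rule probability less than $\eta^\kappa$. For these, $\mu_\theta(t)\le\eta^{\kappa j}\le\eta^{|t|}$. ■

**Proposition 2**

*(a) If $G$ is linear or count-unambiguous, then for every prior with a density some tight prior has error $0$ on all sizes.*

*(b) Otherwise, for any sizes $1\le n<n'$, there is a prior with a continuous density for which every proper model has error greater than $1/5$ on $\{n,n'\}$.*

**Proof:** (a) If $G$ is linear, the prior is already tight (Cohen and Johnson, 2013, Proposition 1). Indeed, each rule has at most one child in the strongly connected component of its left-hand side, so the diagonal blocks of $M$ have row sums at most $1$. If $G$ is count-unambiguous, every parse posterior is uniform, and a point mass on any positive tight PCFG will do.

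(b) Take a string $u$ whose parses have at least two count vectors, and a linear functional $\gamma$ taking distinct values on these vectors. Let $E$ be the set of parses of $u$ that maximize $\gamma$. Let $\phi(\theta)$ be the conditional probability of $E$ given $u$, which is continuous on positive $\theta$.

Apply Lemma 1(b) to the weights $e^{k\gamma_r}$ and $e^{-k\gamma_r}$ with $k$ large. This gives two closed balls of positive PCFGs, one on which $\phi>0.99$ and one on which $\phi<0.01$. Let $p>0$ be a lower bound for all coordinates in both balls.

Apply Lemma 3 with $\eta=10^{-4}p$. The resulting open set contains a ball $K_0$ on which $\phi\ge0.49$ throughout or $\phi\le0.51$ throughout. Replacing $E$ by its complement if necessary, assume the former. Let $K_1$ be the earlier ball on which $\phi<0.01$. For all trees $t$,
$$\mu_\theta(t)\le10^{-4}p^{|t|}\le10^{-4}\mu_{\theta'}(t)\qquad(\theta\in K_0,\ \theta'\in K_1).\tag{1}$$

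Let $\mathbf w$ consist of $n$ copies of $u$. Let $\pi$ mix continuous densities supported in $K_0$ and $K_1$, with weights that make the posterior odds of $K_0$ against $K_1$ given $\mathbf w$ equal to $100$. Regarding $E$ as an event about the first tree,
$$\mathrm P_\pi(E\mid\mathbf w)\ge0.49\cdot\tfrac{100}{101}>0.48.$$
By (1), any nonempty continuation $\mathbf v$ lowers these odds to at most $1/100$. Thus $\mathrm P_\pi(E\mid\mathbf{wv})<0.02$ for every $\mathbf v$.

A proper model with error at most $1/5$ would have $\mathrm P(E\mid\mathbf w)>0.28$, and $\mathrm P(E\mid\mathbf{wv})<0.22$ for all $\mathbf v$ of size $n'-n$. This contradicts Lemma 2. ■

Linearity can be tested in polynomial time (Cohen and Johnson, 2013), but it is undecidable which case of Proposition 2 holds. Given an instance $(x_i,y_i)$ of Post's correspondence problem, treat the indices $i$ and a symbol $c$ as new terminals. Take the rules
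$$S\to X\mid Y\mid C,\quad X\to x_iXi\mid x_ii,\quad Y\to y_iYi\mid y_ii,\quad C\to CC\mid c.$$
This variant of the usual reduction for ambiguity is never linear. It is count-unambiguous exactly when the instance has no solution.

## 5 How large the error can be

The argument of §4 cannot force an error above $1/2$, since a model can give the disputed event probability $1/2$ at both sizes. For tight priors we can rule out this compromise, using two sentences whose parses differ only in multiplicity.

For $k\ge1$, let $G_k$ have the following ten rules, where exponents denote repetition:
$$S\to X\,X\,c\,X\,X\,A\ \mid\ Y^{2k}\,c\,Y^{2k}\,B,$$
$$X\to b^k\mid b^{2k},\qquad Y\to b\mid bb,\qquad A\to AA\mid a,\qquad B\to BB\mid a.$$

**Proposition 3** *For every $n\ge1$ and $\varepsilon>0$ there are $k$ and a product-of-Dirichlets prior on $G_k$ for which every tight prior on $G_k$ has error greater than $1-\varepsilon$ on $\{n,n+1\}$.*

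**Proof:** Say that a tree has type I or II according to whether it uses the first or second rule for $S$. Let $E$ be the event that the first tree has type I. Every sentence consists of a prefix $b^icb^j$ and a suffix $a^\ell$, and has a parse of type II. Put
$$u=b^{3k}cb^{3k}a,\qquad u'=b^{4k}cb^{2k}a,$$
and let $\mathbf w=(u,u',\ldots,u')$ and $\mathbf w'=(u',\ldots,u')$ have size $n$.

*Multiplicities.* The sentence $u'$ has one parse of each type. The sentence $u$ has $4$ parses of type I and $\binom{2k}{k}^2$ of type II. Each has the same rule counts as the parse of $u'$ of the same type. With $L=\binom{2k}k/2$, under any prior that gives $\mathbf w$ positive probability,
$$\operatorname{odds}(E\mid\mathbf w')=L^2\operatorname{odds}(E\mid\mathbf w).\tag{2}$$

*The prior.* For a large integer $m$, give the two rules for $S$ the hyperparameters $\alpha_{\rm I}=m^{-2}$ and $\alpha_{\rm II}=m^{-n-5/2}$. Give $A\to AA$ the hyperparameter $m$, and all other rules the hyperparameter $1$. We claim that, uniformly over all sentences $v$,
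$$\mathrm P_\pi(E\mid\mathbf w)=1-O(m^{-1/2}),\qquad\mathrm P_\pi(E\mid\mathbf w'v)=O(m^{-1/2}).\tag{3}$$
Implied constants depend only on $k$ and $n$.

Up to a normalizer common to all parses of a corpus, the posterior weight of a sequence of types is a product of three factors.

- The factor from $S$ has order $\alpha_{\rm I}$ if all types are I, order $\alpha_{\rm II}$ if all are II, and order $\alpha_{\rm I}\alpha_{\rm II}$ otherwise.
- The factor from the prefixes is at most $1$, does not depend on $m$, and takes finitely many values.
- The factor from the suffixes is at most $1$. It is an integral over $\theta_{A\to AA}$, with density $mp^{m-1}$, and $\theta_{B\to BB}$, with uniform density.

For $\mathbf w$, the all-I sequence has weight of order
$$\alpha_{\rm I}\int_0^1mp^{m-1}(1-p)^n\,dp\asymp m^{-n-2}.$$
Every other sequence has weight $O(\alpha_{\rm II})$. This proves the first half of (3).

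For $\mathbf w'v$, let $v$ have suffix $a^\ell$. With $C_{\ell-1}$ the Catalan number, put
$$J=C_{\ell-1}\int_0^1p^{\ell-1}(1-p)^{\ell+n}\,dp.$$
The all-II sequence has weight of order $\alpha_{\rm II}J$.

The suffix factor of the all-I sequence is $mJ$ times the $(m-1)$st moment of $\mathrm{Beta}(\ell,\ell+n+1)$. This moment is
$$\prod_{i=0}^{m-2}\frac{\ell+i}{2\ell+n+1+i}\le\prod_{i=n+1}^{m-2}\frac{i+1}{i+n+3}=O(m^{-n-2}),$$
since every factor is at most $1$ and those with $i\ge n+1$ are largest at $\ell=1$. The all-I weight is therefore $O(m^{-n-3}J)=O(m^{-1/2})\,\alpha_{\rm II}J$.

For a mixed sequence, dropping the suffixes of $\mathbf w'$ bounds the suffix factor by
$$mC_{\ell-1}\int_0^1p^{\ell-1}(1-p)^\ell\,dp\le m2^nJ.$$
This inequality follows from Jensen's, since $1-p$ has mean at least $1/2$ under $\mathrm{Beta}(\ell,\ell+1)$. A mixed sequence thus has weight $O(m^{-1})\,\alpha_{\rm II}J$, which completes the proof of (3).

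*The error.* Let $\mathrm P$ come from a tight prior. We may assume $\mathrm P(\mathbf w)>0$, and then $\mathrm P(\mathbf w')>0$ too. If $\mathrm P(E\mid\mathbf w)\le1/(1+L)$, the error on $\mathbf w$ is at least $L/(1+L)-O(m^{-1/2})$.

Otherwise (2) gives $\mathrm P(E\mid\mathbf w')>L/(1+L)$. By Lemma 2, some $v$ has $\mathrm P(E\mid\mathbf w'v)>L/(1+L)$, and the same error bound holds on $\mathbf w'v$. Choose $k$ large and then $m$ large. ■

By Proposition 1, either size alone can be matched exactly. The worst-case error of the best tight prior is thus $0$ for one size and has supremum $1$ for two consecutive sizes.

## 6 Dirichlet priors on standard grammars

The priors used so far were built for the purpose. We now allow arbitrary Dirichlet hyperparameters and consider three families of grammars.

The *ternary grammar* $S\to SSS\mid SS\mid a$ is the example of Cohen and Johnson.

The *dependency model with valence* (DMV; Klein and Manning, 2004) is the model of their experiments. We use a split-head encoding in the style of Eisner and Satta (1999), in which a word with tag $i$ is written $i^-i^+$. For tags $i,j$ from a finite set and sides $\delta\in\{-,+\}$, the rules are
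$$S\to Y_i,\qquad Y_i\to F_i^-F_i^+,\qquad F_i^\delta\to i^\delta\mid D_i^\delta,\qquad L_i^\delta\to i^\delta\mid D_i^\delta,$$
$$D_i^-\to Y_jL_i^-,\qquad D_i^+\to L_i^+Y_j.$$
Here $F$ makes the first decision to stop or continue, $L$ makes the later ones, and $D$ chooses a dependent.

A *complete grammar*, of the kind trained by Lari and Young (1990), has at least two nonterminals, all $|N|^3$ rules $A\to BC$, and any nonempty set of rules $A\to a$.

**Proposition 4** *Let $G$ be the ternary grammar, a DMV grammar or a complete grammar. Let $\pi$ be any product-of-Dirichlets prior, and let $n_0\ge1$. No tight prior on $G$ has the same parse posteriors as $\pi$ on all corpora of size at least $n_0$. The same holds for priors used with the renormalization approach.*

The proof turns equality of posteriors into a differential equation satisfied by the unknown prior. It then tests that equation at an extreme point of the prior's support. The first step is the classical passage from hypergeometric recurrences to Horn's differential equations. The second borrows the idea behind Holmgren's uniqueness theorem, that a normal to the support of a solution must be characteristic (Hörmander, 1983, §8.6). For positive measures this has an elementary proof, which we include.

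### 6.1 Flows

A *flow* is an element of
$$V=\Big\{f\in\mathbb R^R:\ f_A=\sum_rn(r,A)f_r\text{ for all }A\ne S\Big\}.$$
The orthogonal complement $V^\perp$ consists of the vectors
$$\gamma_r=v_{A(r)}-\sum_Bn(r,B)v_B,\qquad v\in\mathbb R^N,\ v_S=0.\tag{4}$$

The count vectors of trees lie in $V$ and span it. To see the latter, suppose $\gamma$ is orthogonal to all of them. Substituting complete $A$-trees into a fixed context shows that they all have the same total $\gamma$-weight $v_A$. Then $v_S=0$ and (4) holds.

Fix trees $t_1,\ldots,t_m$ whose count vectors form a basis of $V$, and put
$$x(\theta)=\big(\theta^{f(t_1)},\ldots,\theta^{f(t_m)}\big).$$

Call $G$ *connected* if it has recursive nonterminals and they are all reachable from one another. The three families above are connected. Call a rule *recurrent* if its left-hand side is recursive.

**Lemma 4** *Let $G$ be connected and let $\theta^*$ be positive and tight.*

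*(a) If $\theta$ is a limit of tight PCFGs and $x(\theta)=x(\theta^*)$, then $\theta=\theta^*$.*

*(b) For $\theta\in\Delta$ near $\theta^*$, we have $|\theta-\theta^*|=O(|x(\theta)-x(\theta^*)|)$.*

*(c) For every $g\in\mathbb R^R$ there is $\lambda\in\mathbb R^N$ such that $(g_r+\lambda_{A(r)}\theta^*_r)_r$ is a flow.*

*(d) There is $c\in\mathbb R^N$, positive on recursive nonterminals, such that $(c_{A(r)}\theta_r^*)_r$ is a flow.*

**Proof:** Write $M=M(\theta^*)$, so $\rho(M)\le1$. We first show that
$$Mv=v\text{ and }v_S=0\quad\text{imply}\quad v=0.\tag{5}$$
This is clear if $\rho(M)<1$. If $\rho(M)=1$, note that $M$ is block triangular, with one irreducible diagonal block and all others zero. By Perron–Frobenius theory, $1$ is a simple eigenvalue with a nonnegative right eigenvector. This eigenvector is positive at $S$, because $S$ reaches every nonterminal. This proves (5).

(a) Every rule occurs in some $t_i$, so $\theta$ is positive. It is tight by continuity of the spectral radius. The vector $\log\theta-\log\theta^*$ lies in $V^\perp$ and so has the form (4). Telescoping gives $Z_A(\theta)=e^{v_A}Z_A(\theta^*)$. Both partition functions equal $1$, so $v=0$.

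(b) Write a tangent vector to $\Delta$ as $(\theta_r^*\gamma_r)_r$, where $\sum_{r\in R_A}\theta^*_r\gamma_r=0$ for all $A$. If the derivative of $x$ annihilates it, then $\gamma$ has the form (4). The tangency conditions then read $Mv=v$, so $\gamma=0$ by (5). Thus $x$ restricted to $\Delta$ has injective derivative at $\theta^*$.

(c) Adding $(\lambda_{A(r)}\theta^*_r)_r$ to $f$ changes $f_A-\sum_rn(r,A)f_r$ by $(\lambda(I-M))_A$. By (5), the columns of $I-M$ indexed by $A\ne S$ are linearly independent. These changes can therefore be prescribed freely.

(d) If $\rho(M)<1$, take row $S$ of $\sum_{j\ge0}M^j$. Otherwise take a nonzero $c\ge0$ with $cM=c$. Since $c=cM^{|N|}$, some $B$ with $c_B>0$ starts a walk of length $|N|$. This $B$ reaches a recursive nonterminal, hence all of them, and so $c$ is positive on them. ■

### 6.2 A necessary condition for replacement

An *ambiguity vector* is a difference $d=f^+-f^-$ of the count vectors of two parses of one corpus.

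**Lemma 5** *Let $G$ be connected. Suppose a tight prior $\pi'$ has the same parse posteriors as a product-of-Dirichlets prior $\pi$ on all corpora of size at least $n_0$. Then for every positive $g\in\Delta$ there are a positive tight $\theta^*$ and flows $\xi,h$, with $h$ positive on recurrent rules, such that the ratios $z_r=\xi_r/h_r$ and $z_A=\xi_A/h_A$ satisfy the following.*

*(i) For a recurrent rule $r$, we have $z_r=z_{A(r)}$ if and only if $\theta_r^*=g_r$.*

*(ii) For every ambiguity vector $d$ supported on recurrent rules,*
$$\prod_{r:\,d_r\neq0}\left(\frac{s+z_r}{s+z_{A(r)}}\right)^{d_r}=1\quad\text{as a rational function of }s.\tag{6}$$

**Proof:** *The extreme point.* Let $K\subseteq\Delta$ be the closed support of $\pi'$. A parse of a large corpus that uses every rule has positive posterior probability under $\pi$, hence under $\pi'$. So $K$ contains a positive point.

Let $\theta^*$ maximize $\theta^g$ on $K$. It is positive and a limit of tight PCFGs, so it is tight. Using Lemma 4(c) and (d), define the flows
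$$\xi_r=g_r+\lambda_{A(r)}\theta^*_r,\qquad h_r=c_{A(r)}\theta_r^*.$$
Then $z_r-z_{A(r)}=(g_r/\theta_r^*-1)/c_{A(r)}$, which proves (i).

*The differential equation.* Fix $d=f^+-f^-$ as in (ii). If $\pi$ has hyperparameters $\alpha$, then
$$q_\pi(f)\propto\frac{\prod_r\Gamma(\alpha_r+f_r)}{\prod_A\Gamma(\alpha_A+f_A)}.$$
Consequently
$$\frac{q_\pi(f+f^+)}{q_\pi(f+f^-)}=\frac{p^+(f)}{p^-(f)},$$
where $p^\pm$ are products of factors $f_r+\text{const}$ with $d_r\ne0$ and $f_A+\text{const}$ with $d_A\ne0$. They have the same degree $\nu$, because $\sum_rd_r=\sum_Ad_A$. Their leading homogeneous parts $\bar p^\pm$ satisfy
$$\bar p^+(f)/\bar p^-(f)=\prod_{r:\,d_r\neq0}(f_r/f_{A(r)})^{d_r}.\tag{7}$$

Let $f$ be the count vector of a sequence of at least $n_0$ trees. Then $f+f^+$ and $f+f^-$ belong to two parses of one corpus, and equality of posteriors gives
$$p^-(f)\,q_{\pi'}(f+f^+)=p^+(f)\,q_{\pi'}(f+f^-).$$
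Put $\partial_r=\theta_r\,\partial/\partial\theta_r$, and define the following operator on functions on $\mathbb R^R$:
$$\mathcal L=\theta^{f^+}p^-(\partial)-\theta^{f^-}p^+(\partial).$$
Since $\partial_r\theta^f=f_r\theta^f$, we obtain
$$\int\mathcal L(H\circ x)\,d\pi'=0\tag{8}$$
for every polynomial $H$ divisible by $x_1^{n_0}$.

Equation (8) extends to every smooth $H$ with compact support in $(0,\infty)^m$. Indeed, $H/x_1^{n_0}$ can be approximated by polynomials uniformly on $[0,1]^m$, together with its derivatives of order at most $\nu$.

*A test function with a single peak.* Fix a real $s$ and put $\zeta=\xi+sh$. Define
$$\varphi(\theta)=\sum_r\zeta_r\log(\theta_r/\theta_r^*)-C\,|x(\theta)-x(\theta^*)|^2.$$
Because $\zeta\in V$, the first sum is a linear combination of the terms $\log(x_i(\theta)/x_i(\theta^*))$. So $\varphi$ is a smooth function of $x(\theta)\in(0,\infty)^m$. Also $\varphi(\theta^*)=0$ and $\partial\varphi(\theta^*)=\zeta$.

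The first sum can be written as
$$\sum_rg_r\log\frac{\theta_r}{\theta_r^*}+\sum_A(\lambda_A+sc_A)\sum_{r\in R_A}\theta_r^*\log\frac{\theta_r}{\theta^*_r}.$$
On $K$ the first term is at most $0$, by the choice of $\theta^*$. Each inner sum in the second term is $O(|\theta-\theta^*|^2)$, since its linear part vanishes on $\Delta$. By Lemma 4(b), we can choose $C$ so large that
$$\varphi(\theta)\le-|\theta-\theta^*|^2\tag{9}$$
on a neighborhood of $\theta^*$ in $K$.

By Lemma 4(a) and compactness of $K$, there is a closed ball $\mathcal B\subset(0,\infty)^m$ centered at $x(\theta^*)$ such that (9) holds on all of $K'=K\cap x^{-1}(\mathcal B)$. Let $\chi$ be smooth and supported in $\mathcal B$, with $\chi(x(\theta^*))=1$.

*The limit.* Apply (8) to $\chi(x(\theta))e^{k\varphi(\theta)}$ and divide by $k^\nu$. As $k\to\infty$ this gives
$$\int_{K'}\Big[\chi(x(\theta))\big(\theta^{f^+}\bar p^-(\partial\varphi)-\theta^{f^-}\bar p^+(\partial\varphi)\big)+O(1/k)\Big]e^{k\varphi}\,d\pi'=0,$$
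where the error term is uniform on $K'$.

Every neighborhood of $\theta^*$ has positive $\pi'$-mass. By (9), the probability measures on $K'$ proportional to $e^{k\varphi}d\pi'$ therefore converge to the point mass at $\theta^*$. Hence
$$(\theta^*)^{f^+}\bar p^-(\zeta)=(\theta^*)^{f^-}\bar p^+(\zeta).$$
For large $s$, the flow $\zeta$ is positive on recurrent rules, and on these rules
$$\frac{\zeta_r}{\zeta_{A(r)}}=\theta_r^*\,\frac{s+z_r}{s+z_{A(r)}}.$$
Substituting into (7) proves (6) for all large $s$, and hence identically. ■

### 6.3 The three families

**Proof of Proposition 4:** By Proposition 1(a) it suffices to treat tight priors. Suppose one exists. In each case we choose $g$ so that the tight PCFG $\theta^*$ of Lemma 5 is forced to be non-tight.

*The ternary grammar.* Let $g$ be uniform. The string $aaa$ has a parse with one ternary rule and a parse with two binary rules. For their difference, (6) reads
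$$(s+z_{S\to SSS})(s+z_S)=(s+z_{S\to SS})^2.$$
All three ratios are therefore equal. By (i), $\theta^*$ gives both branching rules probability $1/3$. Then $M(\theta^*)=5/3$, so $\theta^*$ is not tight.

*The DMV.* Let $g$ be uniform. Fix a tag $i$ and a side $\delta$, and omit them from the nonterminals. Consider two parses of a three-word sentence with all tags $i$, in which all dependents lie on side $\delta$. One is a chain, and in the other the root takes both remaining words as dependents.

The chain uses $F\to D$ and $L\to i^\delta$ once more each, and $F\to i^\delta$ and $L\to D$ once less each. All other counts agree. So (6) reads
$$(s+z_{F\to D})(s+z_{L\to i^\delta})=(s+z_{F\to i^\delta})(s+z_{L\to D}).$$

The rules $F\to D$ and $L\to i^\delta$ have equal counts in every tree, hence equal coordinates in every flow. Thus $z_{F\to D}=z_{L\to i^\delta}$, and all four ratios are equal. They also equal $z_F$ and $z_L$, which are weighted averages of them.

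By (i), every stopping probability of $\theta^*$ is $1/2$. Whatever their tags, words then have independent and identically distributed numbers of dependents, with mean $2$. This branching process is supercritical, so $\theta^*$ is not tight.

*Complete grammars.* Let $g$ give the binary rules of each nonterminal total probability greater than $1/2$. If $X\to a$ is any lexical rule, every nonterminal derives $aa$ through $XX$. Fix one such subtree for each nonterminal.

For $B\ne C$, place $A\to BB$ and $A\to CC$ in two copies of a fixed context for $A$, and complete the children with the fixed subtrees. Using $A\to BC$ in both copies gives another parse of the same two-sentence corpus. So
$$(s+z_{A\to BB})(s+z_{A\to CC})=(s+z_{A\to BC})^2.$$
It follows that all binary rules of $A$ have a common ratio $y_A$.

Next compare the tree that starts with $S\to AS$ and $A\to SS$ to the tree that starts with $S\to A'S$ and $A'\to SS$, completing both with the fixed subtrees. This gives
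$$(s+y_A)(s+z_{A'})=(s+y_{A'})(s+z_A).$$
Suppose $y_A\ne z_A$ for some $A$. Then $y_{A'}=y_A$ and $z_{A'}=z_A$ for all $A'$. The flow equations at any $B\ne S$ give
$$z_Ah_B=\xi_B=\sum_rn(r,B)\xi_r=y_A\sum_rn(r,B)h_r=y_Ah_B,$$
which is impossible since $h_B>0$.

Hence $y_A=z_A$ for all $A$, and by (i) $\theta^*$ agrees with $g$ on all binary rules. Every row sum of $M(\theta^*)$ then exceeds $1$, so $\theta^*$ is not tight. ■

Proposition 4 does not extend to all the grammars of Proposition 2(b). The grammar
$$S\to aSS\mid aS\mid a\mid b$$
is neither linear nor count-unambiguous. Under a Dirichlet prior, $p=\theta_{S\to b}$ is independent of the relative probabilities of the other three rules. It enters the weight of a parse only through $p^{\#b}(1-p)^{\#a}$, which the strings determine. Conditioning on $p\ge1/2$ therefore preserves every parse posterior, and it gives a tight prior because $M\le2(1-p)\le1$.

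## 7 Conclusion

The only-tight and renormalization approaches are interchangeable, and the sink-element approach joins them once the corpus size is fixed. A size-independent conversion exists for all priors with a density exactly when the grammar is linear or count-unambiguous. In the worst case, two consecutive sizes force an error arbitrarily close to $1$. On the three families of §6, the standard Dirichlet sampler targets parse posteriors that no single tight prior reproduces, even if small corpora are ignored.

These results are compatible with the small empirical differences that Cohen and Johnson report. Proposition 3 uses extreme hyperparameters that depend on $n$ and $\varepsilon$, and Proposition 4 excludes exact agreement without bounding the error from below. We leave open the best achievable error for the DMV, and a full classification of the grammars and Dirichlet priors that admit a tight replacement.
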